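# Debiased Machine Learning over Differences of Monotone or Convex Functions: Minimax Rates and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first step of a debiased machine learning problem lies in a cone $\Gamma$ of monotone or convex functions, the induced parameter space for the Riesz representer is $\Gamma-\Gamma$. In difference-in-differences, the first step lies in $\Gamma-\Gamma$ as well. We determine how accurately a partially linear instrumental variable coefficient can be estimated under these restrictions. With $d$ covariates, the minimax rate is, up to logarithmic factors, $n^{-1/2}\vee n^{-2/(d+2)}$ under monotonicity and $n^{-1/2}\vee n^{-(6d+8)/(d^2+7d+8)}$ under convexity. Root-$n$ estimation is possible exactly when $d\le2$ and $d\le6$, respectively. We also show that, beyond these dimensions, first-differencing a panel with shape-constrained levels costs a power of $n$.

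## 1 Introduction

Debiased machine learning (DML) estimates a parameter $\theta_0$ from a moment condition involving two unknown functions, a first step $\gamma_0$ and a Riesz representer $\alpha_0$ (Chernozhukov et al., 2018). Chen, Cheng, and Fang (2026), hereafter CCF, bring shape constraints into DML as a defense against the curse of dimensionality. In their framework, restricting $\gamma_0$ to a convex cone $\Gamma$ leads one to search for $\alpha_0$ in $\Gamma-\Gamma$. Their difference-in-differences (DiD) application constrains the outcome levels, so the first step, which is a trend, also lies in $\Gamma-\Gamma$.

How much is it worth to know that both nuisances are differences of shape-constrained functions? The set $\Gamma-\Gamma$ contains all polynomials, so it is informative only once the two components are bounded. We impose such a bound and answer the question for the coefficient in a partially linear model with an instrument.

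Our first contribution is the minimax exponent in every dimension. The table compares it with two benchmarks, omitting $n^{-1/2}$ terms and logarithms. The first benchmark is the DML remainder at the optimal nuisance rates. The second replaces the shape constraint by bounded first or second derivatives.

| | Monotone differences | Convex differences |
|---|---|---|
| Product of nuisance rates | $n^{-1/d}$ | $n^{-4/(d+4)}$ |
| **Minimax rate** | $n^{-2/(d+2)}$ | $n^{-(6d+8)/(d^2+7d+8)}$ |
| Smooth nuisances | $n^{-4/(d+4)}$ | $n^{-8/(d+8)}$ |

Differences of Lipschitz convex functions have the same order of metric entropy as functions with bounded second derivatives (Bronshtein, 1976). Yet root-$n$ estimation stops at dimension six rather than eight, so entropy does not determine the threshold. Under monotonicity, the rate is attained without using the constraint on $\alpha_0$ to control the bias.

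Our second contribution is an entropy bound for the second differences of convex functions. It allows a Riesz-type regression to locate, and discard, the region that generates most of the bias.

Our third contribution is the lower bound. Its difficulty is that these functions can be very rough only near hypersurfaces, and a constant coefficient can be estimated away from any hypersurface that is detected. We build a hierarchy of random hypersurfaces that are individually undetectable and jointly imitate a change in $\theta_0$.

Finally, we return to DiD. An estimator that uses the outcome levels can be polynomially faster than every estimator that uses only their difference.

This paper belongs to the literature on the limits of debiasing. Robins et al. (2008, 2009) obtained the rates for smooth nuisances. Shen et al. (2020), Aronow and Lopatto (2026), and Dobriban et al. (2026) study the related problem of a constant variance, using close pairs and moment matching. Gu (2026) and Hu and Simchi-Levi (2026) give sharp structure-agnostic rates for partially linear models. For our classes, their guarantees do not improve on the first row of the table. Cai and Low (2005) showed that thresholding fine-scale coefficients can improve quadratic functional estimation over Besov bodies, and our estimator under convexity is in that spirit.

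On shape constraints, Tripathi (2000) showed that monotonicity and concavity leave the efficiency bound of the partially linear model unchanged. Han et al. (2019) give the rate for multivariate monotone regression. Neither addresses when the parametric rate for $\theta_0$ is attainable.

The proofs adapt several known ideas. The entropy bound uses the regions of Macbeath (1952) and a volume product argument in the style of Arya, da Fonseca, and Mount (2012). The lower bound uses moment matching (Lepski, Nemirovski, and Spokoiny, 1999) and curvelet scaling (Candès and Donoho, 2004). It hides signals on unpredictable sets, as in Benjamini, Pemantle, and Peres (1998) and Arias-Castro et al. (2008), and controls their intersections by local nondeterminism (Berman, 1973).

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$ and the constant $M$ below. Stochastic orders are uniform over the model. For $A\subset\mathbf R^d$, $|A|$ is its volume and $A^\circ$ its polar. For a cube $Q$, $kQ$ is the concentric cube with $k$ times the side.

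Section 2 describes the model, Section 3 gives the main results, Section 4 treats DiD, and Section 5 concludes. The appendix contains the proofs.

## 2 The Setup and Examples

We observe $n$ independent copies of $X=(Y,D,W,Z)$, consisting of an outcome, a treatment, a scalar instrument, and covariates $Z\in[0,1]^d$. They satisfy
$$Y=\theta_0D+g_0(Z)+U,\qquad E[U|W,Z]=0. \tag{1}$$
The first step is $\gamma_0(D,Z)=\theta_0D+g_0(Z)$. With $\pi_0(Z)\equiv E[W|Z]$, the weight
$$\alpha_0(W,Z)=\frac{W-\pi_0(Z)}{E[\mathrm{Cov}(W,D|Z)]}$$
satisfies $E[\alpha_0\{\theta D+g(Z)\}]=\theta$ for all $(\theta,g)$. It is the Riesz representer of CCF when $E[D|W,Z]$ is partially linear, and in particular when $W=D$. Constraining this weight as a function of $Z$ amounts to constraining $\pi_0$.

We index the two shapes by $s\in\{1,2\}$.

- For $s=1$, $\Gamma_M$ consists of the coordinatewise nondecreasing functions $[0,1]^d\to[-M,M]$.
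- For $s=2$, $\Gamma_M$ consists of the convex $M$-Lipschitz functions $[0,1]^d\to[-M,M]$.

Write $\Delta\Gamma_M\equiv\Gamma_M-\Gamma_M$, and fix $M\ge4$.

**Assumption 2.1.** *(i) $|Y|,|D|,|W|,|\theta_0|\le M$; (ii) $\mathrm{Cov}(W,D|Z)\ge1/M$; (iii) $Z$ has an unknown density $f$ with values in $[1/M,M]$, and if $s=2$ then $f$ and $\nabla f$ are $M$-Lipschitz; (iv) $g_0,\pi_0\in\Delta\Gamma_M$.*

Let $\mathbf P$ be the set of laws satisfying (1) and Assumption 2.1. No shape or smoothness is required of $m_0(Z)\equiv E[D|Z]$.

**Example 2.1** (Exogenous treatment). If $W=D$ is binary, then $\theta_0$ is a constant treatment effect and $\pi_0$ is the propensity score, up to the coding of $D$. ∎

**Example 2.2** (Constrained levels). Let $Y=Y^{\rm post}-Y^{\rm pre}$ with $|Y^{\rm pre}|\le M$. Suppose that
$$g_{\rm pre}(Z)\equiv E[Y^{\rm pre}|Z],\qquad g_{\rm post}(Z)\equiv E[Y^{\rm post}-\theta_0D|Z]$$
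belong to $\Gamma_M$. Then $g_0=g_{\rm post}-g_{\rm pre}\in\Delta\Gamma_M$. This is a constant-effect analog of CCF's DiD model, with all covariates constrained. ∎

## 3 The General Theory

We first state the rates. We then construct the estimator and describe the least favorable priors.

### 3.1 The Minimax Rates

Let $\bar d\equiv d^2+7d+8$ and
$$r_n\equiv\begin{cases}n^{-1/2}\vee n^{-2/(d+2)},&s=1,\\ n^{-1/2}\vee n^{-(6d+8)/\bar d},&s=2.\end{cases}$$
Thus $r_n=n^{-1/2}$ if and only if $d\le4s-2$.

**Theorem 3.1.** *(i) There is an estimator whose error, uniformly over $\mathbf P$, is $O_p(r_n)$ if $s=1$ or $d\le6$, and $O_p(r_n\log n)$ otherwise.*

*(ii) If $d\ge4s-1$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathbf P}P\left(|\hat\theta-\theta_0|\ge\frac{r_n}{(\log n)^{2d+3}}\right)\ge\frac12 .$$
*This holds even if $Z$ is uniform, $Y,D,W$ are binary, and $m_0=0$.*

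*(iii) The bound in (ii) also holds in the submodel with binary $W=D$ if $s=1$ and $d\in\{3,4\}$, or if $s=2$ and $7\le d\le16$.*

Irrelevant covariates can always be appended. Part (iii) therefore shows that the critical dimensions are two and six in Example 2.1 as well.

### 3.2 Pairwise Differencing

Let $I\equiv[1/4,3/4]^d$, and let $K_h$ be the uniform density on $[-h,h]^d$, with $h\le1/4$. Define
$$\mathcal D\phi(z,u)\equiv\begin{cases}\phi(z+u)-\phi(z),&s=1,\\ \phi(z+u)+\phi(z-u)-2\phi(z),&s=2.\end{cases}$$
For $\mathcal S\subset I$, set
$$H(z,z')\equiv\begin{cases}1_{\mathcal S}(z)K_h(z'-z),&s=1,\\ 4\cdot1_{\mathcal S}(z)K_h(z'-z)-1_{\mathcal S}\big(\tfrac{z+z'}2\big)K_{2h}(z'-z),&s=2,\end{cases}$$
and
$$\hat\theta(\mathcal S,h)\equiv\frac{\sum_{i\ne j}H(Z_i,Z_j)(W_i-W_j)(Y_i-Y_j)}{\sum_{i\ne j}H(Z_i,Z_j)(W_i-W_j)(D_i-D_j)} .$$
The ratio is set to zero if its denominator vanishes.

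**Lemma 3.1.** *Let $\mathcal S$ be nonrandom with $|\mathcal S|\ge|I|/2$. If $h\to0$ and $n^2h^d\to\infty$, then*
$$\hat\theta(\mathcal S,h)-\theta_0=O_p\big(n^{-1/2}+n^{-1}h^{-d/2}+h^{2s}+\mathcal B(\mathcal S)\big),$$
*where $\mathcal B(\mathcal S)\equiv\int_{\mathcal S}\int|\mathcal D\pi_0\,\mathcal Dg_0|\,K_h(u)\,du\,dz$. Moreover, $\mathcal B(I)\lesssim h^{2s-1}$.*

Let $\tilde\theta$ be $\hat\theta(I,n^{-2/(d+4s-2)})$, truncated to $[-M,M]$. The lemma gives
$$\tilde\theta-\theta_0=O_p\big(n^{-1/2}+n^{-(4s-2)/(d+4s-2)}\big). \tag{2}$$
This proves Theorem 3.1(i) when $s=1$ or $d\le6$.

**Remark 3.1.** For $s=1$, the bound $\mathcal B(I)\lesssim h$ requires only that $\pi_0$ be bounded. The denominator is also controlled without restricting $\pi_0$ if $W=D$ or $m_0\in\Delta\Gamma_M$. Since the lower bound has $m_0=0$, the constraint on $\pi_0$ has no effect on the minimax exponent in the submodel $m_0\in\Delta\Gamma_M$. ∎

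### 3.3 Riesz Regression for Second Differences

For $s=2$ and $d\ge7$, we improve on (2) by choosing $\mathcal S$ from the data. For $F$ on $I\times[-h,h]^d$, write
$$|F|_z^2\equiv\int F(z,u)^2K_h(u)\,du,\qquad\|F\|_h^2\equiv\int_I|F|_z^2\,dz .$$

**Theorem 3.2.** *Let $s=2$ and $h^2\le\eta\le h\le1/4$. There is a finite set $\mathcal F_M(h,\eta)$ of functions, bounded by a constant, with*
$$\log\#\mathcal F_M(h,\eta)\lesssim h\,\eta^{-(d+1)/2}\log(1/\eta),$$
*such that for each $\phi\in\Delta\Gamma_M$ some member $F$ satisfies*
$$\sup|\mathcal D\phi-F|\lesssim\eta,\qquad\|\mathcal D\phi-F\|_h^2\lesssim h^2\eta .$$

Approximating $\phi$ itself within $\eta$ requires entropy of order $\eta^{-d/2}$. Its second differences are cheaper by the factor $h/\sqrt\eta$, up to a logarithm.

Now choose
$$h=n^{-2(d+1)/\bar d},\qquad\eta=n^{-2(d+2)/\bar d},$$
so that
$$h^2\eta=n^{-1}h\,\eta^{-(d+1)/2}=n^{-1}h^{-d/2}=r_n. \tag{3}$$
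Let $\mathcal D^*$ be the adjoint of $\mathcal D$, viewed as a map from $L^2([0,1]^d)$ to the space with norm $\|\cdot\|_h$. Take a large constant $M'$ depending on $(d,M)$, and split the sample into three folds of comparable size.

1. Compute $\tilde\theta$ on the first fold.
2. On the second fold, of size $n_2$, maximize
$$-\frac12\|F\|_h^2+\frac1{n_2}\sum_iV_i\,(\mathcal D^*F)(Z_i)\quad\text{over }F\in\mathcal F_{M'}(h,\eta). \tag{4}$$
Call the maximizer $\hat F_\pi$ when $V=W$, and $\hat F_g$ when $V=Y-\tilde\theta D$.
3. On the third fold, compute $\hat\theta(\hat{\mathcal S},h)$, where $\hat{\mathcal S}\equiv\{z\in I:|\hat F_\pi|_z\vee|\hat F_g|_z\le\eta\}$.

Criterion (4) has the quadratic form of a Riesz regression. Its output is used only to decide where to estimate $\theta_0$.

### 3.4 The Least Favorable Priors

We describe the lower bound informally. Correlated bumps in $g_0$ and $\pi_0$, of width $b$ and height $b^s$, make single observations behave as if $\theta_0$ had moved by $b^{2s}$. Pairs of observations at distance below $b$ expose them.

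We cancel this pair correlation one dyadic distance at a time. At distance $h<b$, the cancelling bumps are too steep to be placed everywhere, but they fit within $\Delta\Gamma_M$ when placed along hypersurfaces. The bumps in $g_0$ and $\pi_0$ have disjoint supports and a common random sign, so single observations do not see them. The hypersurfaces are random at every scale, so groups of observations do not locate them either. The cancellation stops when $nb^{2s}h^{d/2}\asymp1$, because closer pairs are too rare to matter.

## 4 DiD under Shape Constraints

In Example 2.2, passing from $(Y^{\rm pre},Y^{\rm post})$ to $Y$ preserves identification of $\theta_0$. It does not preserve the rate.

**Proposition 4.1.** *In Example 2.2, let (1) and Assumption 2.1 hold, and let both levels be observed. Then some estimator has error $O_p(n^{-1/2}+n^{-\rho_s})$, where*
$$\rho_1=\frac{3d+4}{(d+2)^2},\qquad\rho_2=\frac{7d+24}{(d+4)(d+6)} .$$

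Every law in $\mathbf P$ arises by differencing such a panel: decompose $g_0$ and take $Y^{\rm pre}=g_{\rm pre}(Z)$. Hence Theorem 3.1(ii) applies to every estimator based on the differenced data. Direct calculation gives $\rho_1>2/(d+2)$ and $\rho_2>(6d+8)/\bar d$, so differencing loses a power of $n$ whenever $d\ge4s-1$.

For example, with three monotone covariates, the levels permit the rate $n^{-1/2}$, while the differences permit only $n^{-2/5}$ up to logarithms. Local averages of a monotone or convex function bound its oscillation. Local averages of a difference do not, because its two components may jump or bend together.

## 5 Conclusion

We have found the minimax exponents for a partially linear coefficient when both nuisances are differences of monotone or convex functions. Under convexity, the exponent is neither the smooth one nor the one in the plain differencing bound (2).

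We have not determined the exact logarithmic factors, nor the exponent for $W=D$ beyond the dimensions in Theorem 3.1(iii). The search in (4) is finite but not computationally efficient. Heterogeneous effects need a separate analysis, since regions of the covariate space can then no longer be discarded.

## Appendix: Proofs of Main Results

### A.1 Upper Bounds

For $\phi\in\Gamma_M$, and hence for $\phi\in\Delta\Gamma_M$,
$$\sup_{z\in I,\,|u|_\infty\le h}|\mathcal D\phi|\lesssim h^{s-1},\qquad\int_I\sup_{|u|_\infty\le h}|\mathcal D\phi(z,u)|\,dz\lesssim h^s. \tag{A.1}$$
The first bound is immediate. For the second, if $s=1$ the supremum is at most $\phi(z+h\mathbf 1)-\phi(z-h\mathbf 1)$. Its integral cancels outside a set of volume $O(h)$.

If $s=2$, extend $\phi$ to a convex $M$-Lipschitz function on $\mathbf R^d$. The map $u\mapsto\mathcal D\phi(z,u)$ is convex, even, and nonnegative, so the supremum is at most $\sum_k\mathcal D\phi(z,dh\,e_k)$. Each term is the difference between a function of size $O(h)$ and its translate by $dh\,e_k$, so it integrates to $O(h^2)$. This argument works for all $h>0$, and with $[-1,2]^d$ in place of $I$.

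**Proof of Lemma 3.1.** The bound on $\mathcal B(I)$ follows from (A.1). To obtain the estimation error, replace $Y$ by $Y-\theta_0D$ in the numerator, and divide both sums by $n(n-1)$. Each is a U-statistic whose kernel is bounded by $Ch^{-d}1\{|Z-Z'|_\infty\le2h\}$. Each therefore has variance $O(n^{-1}+n^{-2}h^{-d})$.

Let $c(z)\equiv\mathrm{Cov}(W,D|Z=z)$. Given $(Z,Z')=(z,z')$, the products multiplying $H$ have means
$$\{\pi_0(z)-\pi_0(z')\}\{g_0(z)-g_0(z')\}$$
and
$$c(z)+c(z')+\{\pi_0(z)-\pi_0(z')\}\{m_0(z)-m_0(z')\}.$$
For $s=1$, the numerator thus has mean $O(\mathcal B(\mathcal S))$. By (A.1), the denominator has mean at least $2M^{-3}|\mathcal S|-O(h)$.

For $s=2$ and any symmetric $\Xi$, a change of variables gives
$$\iint H\Xi=\int_{\mathcal S}\int\{2\Xi(z,z+u)+2\Xi(z,z-u)-\Xi(z+u,z-u)\}K_h(u)\,du\,dz .$$
For the denominator, the braces equal $f(z)^2\{4c(z)+c(z+u)+c(z-u)\}+O(h)$, which is bounded away from zero.

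For the numerator, put $p_\pm=\pi_0(z\pm u)-\pi_0(z)$ and $q_\pm=g_0(z\pm u)-g_0(z)$, all of order $h$. Expanding $f$ around $z$ turns the braces into
$$f^2(p_++p_-)(q_++q_-)+2f\,(\nabla f\cdot u)\{(p_++p_-)q_+-p_-(q_++q_-)\}+O(h^4).$$
The first term integrates to $O(\mathcal B(\mathcal S))$. The second integrates to $O(h^4)$ by (A.1). Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 3.2.** We use two classical facts. By John's theorem, a symmetric convex body $R$ satisfies $|R||R^\circ|\asymp1$, and some parallelepiped lies between $R$ and $dR$. By Rogers and Shephard (1957), $|P-P|\le\binom{2d}d|P|$ for every convex body $P$.

Extend both components of the difference to $\mathbf R^d$ and add $|z|^2$ to each. It suffices to approximate one such component $\phi$. Define
$$R(z)\equiv\{v:\mathcal D\phi(z,v)\le\eta\}.$$
This is a symmetric convex body that contains a ball of radius $\gtrsim\eta$ and lies in the unit ball.

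*Step 1: $R$ varies slowly.* Subtract a supporting affine function at $z$. Then $\phi\ge0$ everywhere and $\phi\le\eta$ on $z+R(z)$. If $z'-z$ and $v$ lie in $\frac12R(z)$, then $\mathcal D\phi(z',v)\le2\eta$, so $v/2\in R(z')$. Applying this twice gives
$$z'\in z+\tfrac12R(z)\Rightarrow R(z)\subset4R(z'),\qquad z'\in z+\tfrac18R(z)\Rightarrow R(z')\subset4R(z). \tag{A.2}$$

*Step 2: a volume bound.* We claim that
$$\int_{[-1,2]^d}|R(z)|^{-2}\,dz\lesssim\eta^{-d}. \tag{A.3}$$
Let
$$P(z)\equiv\{p:\phi(z')\ge\phi(z)+p\cdot(z'-z)-\eta\text{ for all }z'\}.$$
For $z\in[-1,2]^d$, these convex sets lie in a fixed ball.

Normalize $\phi$ as in Step 1, which only translates $P(z)$, and let $T=\{v:\phi(z+v)\le\eta\}$. By convexity, the gauge of $T$ satisfies $\eta\|v\|_T\le\eta+\phi(z+v)$. Hence $\eta T^\circ\subset P(z)$. Also $T\cap(-T)\subset2R(z)$, so $\frac12R(z)^\circ\subset T^\circ-T^\circ$. The two classical facts now give
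$$|R(z)|^{-1}\lesssim\eta^{-d}|P(z)|.$$

Next, $2^{-d}\int|P(z)|^2dz$ is the volume of the set of triples $(z,p,q)$ with $z\in[-1,2]^d$ and $p\pm q\in P(z)$. Fix $p$. The set $Z_p=\{z\in\mathbf R^d:p\in P(z)\}$ is a convex body, being a sublevel set of $\phi(z)-p\cdot z$. For such a triple, $z\in Z_p$, and adding the defining inequalities gives $|q\cdot(z'-z)|\le2\eta$ for all $z'\in Z_p$. Thus $q\in4\eta(Z_p-Z_p)^\circ$. The section at $p$ has volume at most
$$(4\eta)^d\,|Z_p-Z_p|\,|(Z_p-Z_p)^\circ|\lesssim\eta^d .$$
Therefore $\int|P(z)|^2dz\lesssim\eta^d$, and (A.3) follows.

*Step 3: covering the rough region.* Let
$$A_r\equiv\{z\in[-1,2]^d:[-r,r]^d\not\subset R(z)\}.$$
By (A.1) and Markov's inequality, $|A_r|\lesssim r^2/\eta$. Put $c=1/(300d)$. Choose a maximal family $z_1,\dots,z_N\in A_{4h}\cap[0,1]^d$ such that the sets $z_j+cR(z_j)$ are disjoint. By (A.2), these sets lie in $A_{16h}$, and each contributes at least $(c/4)^d$ to $\int|R|^{-1}$. By Cauchy–Schwarz and (A.3),
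$$N\lesssim|A_{16h}|^{1/2}\eta^{-d/2}\lesssim h\,\eta^{-(d+1)/2}.$$

If $z+cR(z)$ meets $z_j+cR(z_j)$, then $R(z)\subset16R(z_j)$ by (A.2). By maximality, the sets $z_j+17cR(z_j)$ cover $A_{4h}\cap[0,1]^d$. Enclose each in a parallelepiped contained in $z_j+17cd\,R(z_j)$. Take a grid whose mesh is a small multiple of $\eta$, and let $\Pi_j$ be the convex hull of the grid cells containing the vertices of this parallelepiped. Then $\Pi_j\subset z_j+R(z_j)$.

*Step 4: the approximation.* Take a supporting affine function at $z_j$ and round its coefficients down to multiples of $\eta$. The result $a_j$ satisfies $a_j\le\phi$ on $[0,1]^d$, and $\phi\le a_j+(d+2)\eta$ on $\Pi_j\cap[0,1]^d$. Define
$$F(z,u)=\Big[\max_ja_j(z+u)+\max_ja_j(z-u)-2\min_{j:\,z\in\Pi_j}\{a_j(z)+(d+2)\eta\}\Big]_+,$$
with $F(z,u)=0$ if no $\Pi_j$ contains $z$. Then $0\le F\le\mathcal D\phi$.

If $z\in I\setminus A_h$, then $\mathcal D\phi(z,u)\le\eta$. If $z\in I\cap A_h$, then $z$ and $z\pm u$ lie in $A_{4h}$ by (A.2). All three points are then covered, so $\mathcal D\phi-F\le4(d+2)\eta$. This proves the uniform bound. Combining it with $0\le\mathcal D\phi-F\le\mathcal D\phi$ and (A.1) gives $\|\mathcal D\phi-F\|_h^2\lesssim h^2\eta$. Finally, each pair $(\Pi_j,a_j)$ has at most $\eta^{-C}$ possible values. ∎

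**Proof of Theorem 3.1(i).** It remains to treat $s=2$ and $d\ge7$. For $\phi\in\Gamma_M$,
$$\mathcal D(f\phi)=f\,\mathcal D\phi+O(|u|^2).$$
Hence $f\phi+C|z|^2$ is convex, and $fg_0,f\pi_0\in\Delta\Gamma_{M'}$.

Condition on the first fold. The linear term in (4) has mean $\langle F_0,F\rangle_h$, where $F_0=\mathcal D(fE[V|Z=\cdot])$. Let $\nu(F)$ be its centered version, and let $F^*$ be a member of $\mathcal F\equiv\mathcal F_{M'}(h,\eta)$ closest to $F_0$. The maximizer satisfies
$$\|\hat F-F_0\|_h^2\le\|F^*-F_0\|_h^2+2\nu(\hat F-F^*).$$
The operator $\mathcal D^*$ has norm at most four in both $L^2$ and $L^\infty$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,
$$\nu(F-F^*)\lesssim\|F-F^*\|_h\sqrt{\delta}+\delta\quad\text{for all }F\in\mathcal F,\qquad\delta=\frac{x+\log\#\mathcal F}n .$$
Also $|\tilde\theta-\theta_0|^2=O_p(r_n)$ by (2). Theorem 3.2 and (3) therefore give
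$$\|\hat F_g-f\mathcal Dg_0\|_h^2+\|\hat F_\pi-f\mathcal D\pi_0\|_h^2=O_p(r_n\log n).$$
By Markov's inequality and (A.1),
$$|I\setminus\hat{\mathcal S}|=O_p\big(\{h^2+\sqrt{r_n\log n}\}/\eta\big)=o_p(1).$$

Put $a(z)=|f\mathcal Dg_0|_z$ and $e(z)=|\hat F_g-f\mathcal Dg_0|_z$. On $\hat{\mathcal S}$ we have $a\le\eta+e$, and so $a^2\le2\eta a+e^2$. Thus $\int_{\hat{\mathcal S}}a^2=O_p(r_n\log n)$, and the same holds for $\pi_0$. Cauchy–Schwarz gives $\mathcal B(\hat{\mathcal S})=O_p(r_n\log n)$. Now apply Lemma 3.1 conditionally on the first two folds. ∎

**Proof of Proposition 4.1.** Partition $[0,1]^d$ into dyadic cubes of side $b\asymp n^{-1/(d+2s)}$. For a cube $Q\subset I$ and a variable $V$, define
$$T_Q(V)\equiv\inf_a\max_{Q'\subset5Q}\big|\text{average of }V_i-a(Z_i)\text{ over }Z_i\in Q'\big|.$$
Here $Q'$ ranges over the partition, and $a$ ranges over polynomials of degree below $s$. The averages and $\tilde\theta$ use the first half of the sample. With probability tending to one, every cube contains $\gtrsim nb^d$ of these observations, and we work on that event.

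Let $\phi\in\Gamma_M$, and suppose all these averages of $\phi-a$ lie in $[-T,T]$.

- If $s=1$, the lowest and highest corner cubes of $5Q$ give $|\phi-a|\le T$ on $3Q$.
- If $s=2$, each corner cube contains a point where $\phi-a\le T$. The convex hull of these points contains $3Q$, so $\phi-a\le T$ there. Some $z_0\in Q$ has $(\phi-a)(z_0)\ge-T$. For $z\in3Q$, write $z_0=(z+2z')/3$ with $z'\in3Q$ to get $(\phi-a)(z)\ge-5T$. The convex function $\phi-a$ is therefore $O(T/b)$-Lipschitz on $2Q$.

In both cases, for $z\in Q$ and $|u|_\infty\le h\le b/2$,
$$|\mathcal D\phi(z,u)|\lesssim(h/b)^{s-1}T_Q(\phi). \tag{A.4}$$
Conversely, $T_Q(\phi)\le\sup_{|u|_\infty\le3b}|\mathcal D\phi(z,u)|$ for each $z\in Q$. To see this, take $a$ to be the constant $\phi(z)$ or a supporting affine function at $z$. By (A.1), the mean of $T_Q(\phi)$ over $Q$ is $O(b^s)$.

Set
$$T_Q=T_Q(g_{\rm pre})+T_Q(g_{\rm post}),\qquad\hat T_Q=T_Q(Y^{\rm pre})+T_Q(Y^{\rm post}-\tilde\theta D).$$
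Then $|\hat T_Q-T_Q|\le e_Q+M|\tilde\theta-\theta_0|$, where $e_Q\ge0$ has mean $O((nb^d)^{-1/2})=O(b^s)$ given the covariates. Also $\tilde\theta-\theta_0=O_p(b^s)$ by (2). Every average of $|\hat T_Q-T_Q|$ with nonrandom weights is thus $O_p(b^s)$.

Let $\hat{\mathcal S}$ be the union of the cubes on which $\hat T_Q$ is at most twice its mean over $Q$. Then $|\hat{\mathcal S}|\ge|I|/2$, and on these cubes $T_Q\le O_p(b^s)+|\hat T_Q-T_Q|$. Weight this inequality by $\int_Q\int|\mathcal D\pi_0|K_h$ and use (A.1) and (A.4). The result is $\mathcal B(\hat{\mathcal S})=O_p(h^{2s-1}b)$. Apply Lemma 3.1 to the second half of the sample with $h=(nb)^{-2/(d+4s-2)}=o(b)$. ∎

### A.2 Lower Bounds

A *layer* is a random pair $(G_1,G_2)$ of compactly supported functions on $\mathbf R^d$, bounded by $1/20$. Its law is indexed by a point $\ell$ of a measure space $(\mathcal L,\lambda)$. Write $\mathbf G=(G_1,G_2,G_1G_2)$, and let $\mathbf G'$ be an independent copy with the same $\ell$. Inner products are in $L^2(\mathbf R^d)$. Put $\mathsf K=\lceil2d\log n\rceil$. All objects may depend on $n$, which is taken large.

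**Lemma A.1.** *Suppose that $\lambda(\mathcal L)\le n^d$ and that the following hold.*

*(a) For $z,z'\in[0,1]^d$,*
$$\int E_\ell[G_1(z)G_2(z')]\,\lambda(d\ell)=\tau\bar k(z-z'),$$
*where $\bar k(0)=1$, $0<\tau\to0$, and $n\tau\|\bar k\|_2\to0$.*

*(b) $E_\ell\exp\{432\,n\langle\mathbf G,\mathbf G'\rangle\}\le2$ for every $\ell$.*

*(c) Draw independent layers at the points of a Poisson process with intensity $c\lambda$, for any $c\le1$. Outside an event of probability $O(n^{-d-1})$, we have $\sum(|G_1|\vee|G_2|)\le1/20$ on $[0,1]^d$, and all sums $\sum uG_1$ and $\sum vG_2$ with layer-specific coefficients in $[-1,1]$ belong to $\Delta\Gamma_1$.*

*Then there are two priors on $\mathbf P$, with $\theta_0=0$ and $\theta_0=2\tau/\mathsf K^2$ respectively, whose $n$-sample mixtures are at total variation distance $o(1)$.*

**Proof.** Let $Z$ be uniform. Given $Z$, let $(Y,D,W)\in\{-1,1\}^3$ have mass function
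$$p_{\vartheta,\pi,g}=\tfrac18\big\{1+\tfrac12WD+W\pi+Yg+WY(\pi g+\vartheta)\big\}. \tag{A.5}$$
If $|\vartheta|,|\pi|,|g|\le1/10$, then $8p\ge0.19$. We have $\pi_0=\pi$, $m_0=0$, and $\mathrm{Cov}(W,D|Z)=1/2$. The variable $Y-2\vartheta D-g$ is conditionally orthogonal to $1$ and $W$. Since $W$ is binary, (1) holds with $\theta_0=2\vartheta$ and $g_0=g$.

*Step 1: adding one layer.* Fix such a triple $(\vartheta,\pi,g)$, with $n$-sample density $L$. For $u,v\in[-1,1]$,
$$p_{\vartheta,\pi+uG_1,g+vG_2}/p_{\vartheta,\pi,g}=1+\delta,\qquad\delta\equiv uG_1a_1+vG_2a_2+uvG_1G_2a_3,$$
where
$$a_1=\frac{W+WYg}{8p},\qquad a_2=\frac{Y+WY\pi}{8p},\qquad a_3=\frac{WY}{8p}.$$
Each $a_k$ is bounded by six and has mean zero given $Z$. Moreover, $\partial_\vartheta L=L\sum_ia_3(X_i)$.

The likelihood ratio, averaged over the layer, is $\sum_kT_k$ with
$$T_k=\sum_{i_1<\dots<i_k}E_\ell[\delta(X_{i_1})\cdots\delta(X_{i_k})].$$
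Terms with different index sets are orthogonal under $L$. By Cauchy–Schwarz for tensors,
$$E_LT_k^2\le\frac{(108n)^k}{k!}\int_{\mathbf R^{dk}}\big|E_\ell[\mathbf G(z_1)\otimes\dots\otimes\mathbf G(z_k)]\big|^2dz=\frac{(108n)^k}{k!}E_\ell\langle\mathbf G,\mathbf G'\rangle^k .$$
These moments are nonnegative, so (b) gives
$$E_L\Big|\sum_{k>\mathsf K}T_k\Big|\le2^{1-\mathsf K}. \tag{A.6}$$

*Step 2: matching moments.* Bernstein's polynomial inequality states that $|q'(0)|\le\mathsf K\sup_{[-1,1]}|q|$ when $q$ has degree at most $\mathsf K$. By Hahn–Banach, there is a signed measure $\mu_1$ on $[-1,1]$, of total variation at most one, with $\int q\,d\mu_1=q'(0)/\mathsf K$ for all such $q$. Let $\mu=\mu_1\otimes\mu_1$, which has total mass zero.

Each $T_k$ has degree at most $k$ in each of $u$ and $v$. Integrating $\sum_{k\le\mathsf K}T_k$ against $\mu$ therefore extracts $\mathsf K^{-2}$ times its coefficient on $uv$. By (a),
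$$\iint\sum_{k\le\mathsf K}T_k\,d\mu\,d\lambda=\frac\tau{\mathsf K^2}\Big\{\sum_ia_3(X_i)+\sum_{i\ne j}\bar k(Z_i-Z_j)a_1(X_i)a_2(X_j)\Big\}.$$
The double sum is a degenerate U-statistic with $L^2$ norm $O(n\|\bar k\|_2)$. Together with (A.6), this yields
$$\Big\|\frac\tau{\mathsf K^2}\partial_\vartheta L-\iint E_\ell L_{\vartheta,\pi+uG_1,g+vG_2}\,d\mu\,d\lambda\Big\|_1\lesssim n\tau\|\bar k\|_2+n^d2^{-\mathsf K}=o(1), \tag{A.7}$$
uniformly in $(\vartheta,\pi,g)$.

*Step 3: interpolating the priors.* For $t\in[0,1]$, draw points $(\ell,u,v)$ from a Poisson process with intensity $\lambda\otimes\{(1-t)\mu^++t\mu^-\}$, and attach a layer to each point. Set
$$\pi=\sum uG_1,\qquad g=\sum vG_2,\qquad\vartheta=t\tau/\mathsf K^2 .$$
Let $\mathcal E$ be the event that $\sum(|G_1|\vee|G_2|)\le1/10$ on $[0,1]^d$, and let $q_t=E_t[L1_{\mathcal E}]$.

The intensity has constant total mass and derivative $-\lambda\otimes\mu$. Differentiating the Poisson series term by term gives
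$$\partial_tq_t=E_t\Big[\frac\tau{\mathsf K^2}\partial_\vartheta L\,1_{\mathcal E}-\iint E_\ell(L1_{\mathcal E})^{\oplus}\,d\mu\,d\lambda\Big],$$
where $\oplus$ denotes evaluation after adding the point $(\ell,u,v)$ and its layer.

When the conclusion of (c) holds, both indicators equal one and (A.7) applies. Otherwise the bracket has $L^1$ norm $O(n^d)$, and this case has probability $O(n^{-d-1})$. Hence $\|q_1-q_0\|_1=o(1)$. Conditioning the priors at $t=0$ and $t=1$ on the conclusion of (c) changes these mixtures by $o(1)$ and puts their supports in $\mathbf P$. ∎

**Proof of Theorem 3.1(ii).** We construct layers satisfying Lemma A.1. Write $z=(x,y)\in\mathbf R\times\mathbf R^{d-1}$, and set
$$a=(\log n)^{-d},\qquad\epsilon=(\log n)^{-2},\qquad b=r_n^{1/(2s)}.$$

*Step 1: scales.* At level $j\ge0$, define
$$h=2^{-j}b,\qquad w=2^{(2s-3)j}b,\qquad m=4^j,\qquad B=mw,\qquad\eta=h^{s-1}B .$$
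A layer will have diameter $O(B)$ and consist of bumps of thickness $h$, width $w$, and height $a\eta$. We add the subscript $j$ when needed. Let $J$ be the last level with $h\ge(nr_n)^{-2/d}$, so that $0\le J\lesssim\log n$.

Put $\Theta=m^{d-2}$ if $s=1$, and $\Theta=1$ if $s=2$. For $j\le J$,
$$B/h=m^s,\qquad\eta^2h/B=r_n,\qquad B\le1,\qquad(n\eta^2hw^{d-1})^2\le1/\Theta. \tag{A.8}$$
The two identities follow from the definitions. For $s=1$, the inequalities follow from $nb^{d+2}=1$ and $h\ge b^2$. For $s=2$, we have $\eta=w^2$, and both $B$ and $n\eta^2hw^{d-1}$ increase with $j$. At $h=(nr_n)^{-2/d}$ they equal $n^{-2/\bar d}$ and $1$, by (3).

*Step 2: shapes.* Choose smooth functions $\Psi$ and $\chi$, supported in $(-1/4,1/4)$ and $(-1/4,1/4)^{d-1}$, with $\Psi(x)=x^{2d}/(2d)!$ and $\chi(y)=1$ near zero. Define
$$k(x,y)=\Psi^{(2d)}(x)\chi(y),\qquad\kappa(x,y)=k(x,y)-k(x/2,2^{2s-3}y).$$
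Then $k(0)=1$ and $\kappa=\partial_x^{2d}\tilde\kappa$, where
$$\tilde\kappa(x,y)=\Psi(x)\chi(y)-4^d\Psi(x/2)\chi(2^{2s-3}y)$$
vanishes near the origin.

Let $\mathsf L$ be a high power of the Laplacian. Cutting off its fundamental solution writes the Dirac mass as $\mathsf Lb_1+b_2$, with $b_1,b_2\in C^{3d}$ supported as near the origin as we wish. Hence
$$\kappa=(\partial_x^d\mathsf L\tilde\kappa)*(\partial_x^db_1)+(\partial_x^d\tilde\kappa)*(\partial_x^db_2).$$
Reflecting the second factors, we obtain
$$\kappa(z)=\sum_{l=1}^2\int\varphi_l(z+z')\psi_l(z')\,dz',\qquad\varphi_l\psi_l=0. \tag{A.9}$$
Each $\varphi_l$ and $\psi_l$ is $\partial_x^d$ of a $C^{3d}$ function supported in $(-1/2,1/2)^d$. We use these shapes at levels $j\ge1$. At level zero we factor $k$ in the same way, without the property $\varphi_l\psi_l=0$.

*Step 3: surfaces.* Let $Q$ range over the dyadic cubes in $[0,m)^{d-1}$, with side $r_Q\in\{1,2,4,\dots,m\}$ and center $y_Q$. Let $\omega_Q$ be a rescaled copy of a fixed smooth cutoff, equal to one on $2Q$ and supported in $3Q$. Define
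$$\Phi(y)=\varsigma\cdot y+\epsilon h\sum_Q\omega_Q(y/w)\big\{r_Q^s\xi_Q+r_Q^{s-1}\xi_Q'\cdot(y/w-y_Q)\big\}.$$
Here $\varsigma$ is uniform on $[-4,-2]^{d-1}$, each $(\xi_Q,\xi'_Q)$ is uniform on $[-1,1]^d$, and all are independent.

There are $O(\log n)$ side lengths, and the cutoffs of each length have bounded overlap. Hence
$$|\Phi(y)-\varsigma\cdot y|\le B,\qquad|\nabla\Phi-\varsigma|\le\tfrac12,\qquad\|\nabla^2\Phi\|\le1/B\ \text{ if }s=2. \tag{A.10}$$

*Step 4: layers.* For each site $i\in\{0,\dots,m-1\}^{d-1}$, let $\sigma_i=\nabla\Phi(wi)$ and
$$S_i(x,y)=\Big(\frac{x-\Phi(wi)-\sigma_i\cdot(y-wi)}h,\ \frac yw-i\Big).$$
Let $\Sigma=[-7/2,-5/2]^{d-1}$. By (A.10), each $\sigma_i$ has constant density $2^{1-d}$ on $\Sigma$. With independent random signs $\zeta_i$, the layer indexed by $\ell=(j,l,p)$ is
$$(G_1,G_2)(z)=a\eta\sum_{i:\,\sigma_i\in\Sigma}\zeta_i\,(\varphi_l,\psi_l)\big(S_i(z-p)\big).$$
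Different sites have disjoint supports in $y$. The layer is supported within distance $C_1B$ of $p$, for a constant $C_1$.

Let $\lambda$ be counting measure in $(j,l)\in\{0,\dots,J\}\times\{1,2\}$, times $B_j^{-d}dp$ on $[-C_1,1+C_1]^d$. Then $\lambda(\mathcal L)\lesssim b^{-d}=o(n^d)$.

*Step 5: condition (a).* Put $k_j^\sigma(x,y)=k((x-\sigma\cdot y)/h_j,\,y/w_j)$ and $k_{-1}^\sigma=0$. Integrating over $p$ and using (A.9), level $j$ contributes
$$2^{1-d}a^2\,\eta^2B^{-d}m^{d-1}hw^{d-1}\int_\Sigma(k_j^\sigma-k_{j-1}^\sigma)(z-z')\,d\sigma .$$
By (A.8), the prefactor is $\tau\equiv2^{1-d}a^2r_n$ at every level. The sum telescopes to $\tau\bar k(z-z')$, where $\bar k=\int_\Sigma k_J^\sigma\,d\sigma$ and $\bar k(0)=1$.

The Fourier transform of $\bar k$ in $x$, at frequency $\omega$, is $h_J\widehat{\Psi^{(2d)}}(h_J\omega)\,\chi(y/w_J)\,\hat1_\Sigma(\omega y)$. By Plancherel's theorem,
$$\|\bar k\|_2^2\lesssim\int h_J^2\big|\widehat{\Psi^{(2d)}}(h_J\omega)\big|^2|\omega|^{1-d}\,d\omega\lesssim h_J^d .$$
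Since $h_J<2(nr_n)^{-2/d}$, we get $n\tau\|\bar k\|_2\lesssim a^2\to0$.

*Step 6: condition (b).* At level zero there is one site, and $n|\langle\mathbf G,\mathbf G'\rangle|\lesssim a^2$ by (A.8). Now let $j\ge1$, so that $G_1G_2=0$. For two independent layers with surfaces $\Phi$ and $\Phi'$, put
$$c_i=\frac{(\Phi-\Phi')(wi)}h,\qquad v_i=\frac wh(\sigma_i-\sigma_i'),\qquad F_i=(1+|c_i|+|v_i|)^{-2d}.$$
For either shape $\varphi$, the inner product of its two copies at site $i$ is $hw^{d-1}$ times
$$\iint\varphi(x,y)\,\varphi(x+c_i+v_i\cdot y,y)\,dx\,dy=\frac1{2\pi}\iint|\hat\varphi(\omega,y)|^2e^{\mathrm i\omega(c_i+v_i\cdot y)}\,dy\,d\omega .$$
The left side vanishes unless $|c_i|\lesssim1+|v_i|$. On the right side, the $y$-derivatives of $|\hat\varphi|^2$ up to order $d$ are $O(\min\{|\omega|^{2d},1\})$. Integrating by parts $d$ times in $y$ bounds the integral by $C|v_i|^{-d}$. It is therefore $O(F_i^{1/2})$.

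Averaging over the signs and using (A.8) gives
$$E\exp\{432\,n\langle\mathbf G,\mathbf G'\rangle\}\le E\exp\Big\{\frac{Ca^4}\Theta\sum_iF_i\Big\}. \tag{A.11}$$

To bound the moments of $\sum_iF_i$, fix sites $i_1,\dots,i_N$, and let
$$\varrho=\min\Big\{m,\ \min_{l<N}|i_N-i_l|_\infty\Big\}.$$
If $\varrho\ge3$, take the dyadic cube $Q\ni i_N$ with side $r\in(\varrho/6,\varrho/3]$. The other sites lie outside $3Q$, so $F_{i_1},\dots,F_{i_{N-1}}$ do not depend on $(\xi_Q,\xi_Q')$. Given all other variables, $(c_{i_N},v_{i_N})$ has density at most $\epsilon^{-d}r^{-\beta}$, where $\beta=s+(s-1)(d-1)$. The function defining $F_i$ is integrable on $\mathbf R^d$, so
$$E[F_{i_1}\cdots F_{i_N}]\lesssim\epsilon^{-d}(1+\varrho)^{-\beta}\,E[F_{i_1}\cdots F_{i_{N-1}}].$$
For $\varrho<3$ this holds because $F_i\le1$.

We have $\beta=1$ and $d\ge3$ if $s=1$, and $\beta=d+1$ if $s=2$. In both cases,
$$\sum_{i_N}(1+\varrho)^{-\beta}\le m^{d-1-\beta}+(N-1)\sum_{i\in\mathbf Z^{d-1}:\,|i|_\infty<m}(1+|i|_\infty)^{-\beta}\lesssim N\Theta .$$
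By induction, $E(\sum_iF_i)^N\le N!\,(C\epsilon^{-d}\Theta)^N$. The right side of (A.11) is thus at most $\sum_{N\ge0}(Ca^4\epsilon^{-d})^N\le2$.

*Step 7: condition (c).* Consider one layer, translate so that $p=0$, and let $G$ be either component. Put $\nu(z)=x-\Phi(y)$. By (A.10), $|\nu|\lesssim h$ on the support of $G$. Let $\Omega\ge0$ be a smooth cutoff, equal to one on the ball of radius $C_1$ and supported in the ball of radius $2C_1$. Define
$$V(z)=aB\,\Omega(z/B)\times\begin{cases}\arctan(\nu(z)/h),&s=1,\\ \sqrt{\nu(z)^2+h^2},&s=2.\end{cases}$$

If $s=1$, every partial derivative of $\nu$ is at least one. Hence, for a constant $c>0$,
$$\partial_kV\ge ca(B/h)1_{\mathrm{supp}\,G}-Ca,\qquad|\partial_kG|\lesssim aB/h .$$

If $s=2$, then (A.10) gives, for unit vectors $e=(e_x,e_y)$,
$$e^\intercal\nabla^2V\,e\ge ca(B/h)(e\cdot\nabla\nu)^21_{\mathrm{supp}\,G}-Ca .$$
On the bump at site $i$, we have $|\nabla\Phi-\sigma_i|\lesssim w/B=h/w$. Since $\eta=hB=w^2$,
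$$|e^\intercal\nabla^2G\,e|\lesssim a\eta\Big\{\frac{(e_x-\sigma_i\cdot e_y)^2}{h^2}+\frac1{w^2}\Big\}\lesssim a\big\{(B/h)(e\cdot\nabla\nu)^2+1\big\}.$$

So there is a constant $A$ such that, for all $|u|\le1$, the function $AV+uG$ has partial derivatives at least $-Ca$ if $s=1$, and Hessian eigenvalues at least $-Ca$ if $s=2$. Its size is $O(a)$, as is its gradient if $s=2$.

At level $j$, cover $[0,1]^d$ by a grid of side $B_j$. The number of level-$j$ layers whose cutoffs meet a given cell is Poisson with bounded mean. Outside an event of probability smaller than any power of $n$, all these numbers are at most $\log n$. Each point then meets $O(\log^2n)$ cutoffs, and $a\log^2n\to0$. This gives the first part of (c).

For the second part, let $q(z)=|z+\mathbf 1|^2/(8d)$. On $[0,1]^d$, its partial derivatives and Hessian eigenvalues are at least $1/(4d)$, while $q$ and $|\nabla q|$ are at most $1/2$. Therefore
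$$\sum uG=\Big\{q+\sum(AV+uG)\Big\}-\Big\{q+\sum AV\Big\}$$
is a difference of two members of $\Gamma_1$.

Lemma A.1 now gives two mixtures at total variation distance $o(1)$, whose values of $\theta_0$ differ by $2\tau/\mathsf K^2\asymp r_n(\log n)^{-2d-2}$. Under one of them, any estimator errs by at least half this amount with probability at least $1/2-o(1)$. ∎

**Proof of Theorem 3.1(iii).** Use the same priors and discard $D$, which cannot increase the total variation distance. In the resulting law of $(Y,W)$ given $Z$, replace $\vartheta$ by $\vartheta(1-\pi^2)$. Then
$$E[Y|W,Z]=\vartheta W+g-\vartheta\pi .$$
Setting $D=W$ gives a law in $\mathbf P$ with $\theta_0=\vartheta$.

The replacement moves each $n$-sample law by a squared Hellinger distance $O(n\tau^2\int\pi^4)$. By the random signs and (A.8), $E\int\pi^2\lesssim a^2r_n\log n$. By Step 7, $\sup|\pi|\lesssim a\eta_J\log n$ with probability tending to one. Under either prior, the squared distance is therefore $o_p(nr_n^3\eta_J^2)$.

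For $s=1$, we have $\eta_J\le1$, and $nr_n^3\le1$ when $d\le4$. For $s=2$, we have $nr_n^3\eta_J^2\le n^{(d^2-15d-24)/\bar d}$, which is at most one when $d\le16$. In these cases the two mixtures remain at distance $o(1)$, and the conclusion follows as in part (ii). ∎
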